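# Envy-Free Division of Non-identical Random Items: How Much to Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many utility values must be read in order to divide $m$ indivisible goods among $n$ additive agents without envy. As in the model of Kale, Kulkarni and Garg, each good has its own distribution, from which the agents draw their values independently. We assume densities between two positive constants on $[0,1]$, and let $n\to\infty$. Write $r=\lceil m/n\rceil$ and $\ell=\log n/\log\log n$. If $m\ge3n$ is divisible by $n$, or if $r\ge(2+\varepsilon)\ell$, then $\Theta(m\sqrt{n^{4/r}-1})$ samples are necessary and sufficient for any fixed success probability in $(0,1)$. This is $\Theta(mn^{2/r})$ for $r\le\log n$ and $\Theta(\sqrt{mn\log n})$ beyond that, so with enough goods, most are never examined.

For known Lipschitz densities and $1\ll r\ll\log n$, we also find the leading constant in two ranges. If $r\ge(2+\varepsilon)\ell$, the threshold is $(e/2)\,mn^{2/r}$ samples, whatever the distributions are. If $r\le(2-\varepsilon)\ell$ and $n$ divides $m$, it is larger by an explicit factor $H\ge1$ that measures how much the goods differ. Finally, for $m\ge3n$ divisible by $n$, *certifying* envy-freeness takes $\Theta(n^2+m\sqrt n)$ samples.

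## 1 Introduction

Before houses, assets or online requests can be allocated fairly, someone has to find out what they are worth to the recipients. In a large market this can cost more than computing the allocation. The fairness notion we consider is *envy-freeness*: no agent should prefer another agent's bundle to her own. Its definition involves all $mn$ utility values, but in a random instance it can be achieved while most of them stay unknown. This leads to the question,

*How many utility values must be sampled to find an envy-free allocation, and does it cost more when the items are non-identical?*

The study of random instances began with Dickerson et al. (2014), who showed that envy-free allocations are likely to exist for $m=\Omega(n\log n)$ identically distributed goods. Manurangsi and Suksompong (2020) showed that $m\ge2n$ suffices when $n$ divides $m$, while other values of $m$ can require order $n\log n/\log\log n$ goods. They later proved that round robin succeeds from that order on (Manurangsi and Suksompong 2021). Implementing round robin takes $\Omega(mn)$ queries (Li et al. 2024). Kale, Kulkarni and Garg (2025) introduced non-identical items and sampling to this setting. For $m=\Omega(n\log n)$, their online rule samples $O(\log^2m)$ agents per good, and is envy-free with nearly maximum welfare. For $m\ge5n$ divisible by $n$, they use a matching built from all $mn$ values.

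Queries have also been counted for non-random instances. Oh, Procaccia and Suksompong (2021) use bundle queries to obtain envy-freeness up to one good. Li et al. (2026) study two agents with noisy single-item queries. They assign unqueried items at random and let the queried items outweigh the resulting fluctuations. We use the same idea when there are many goods; the envy of a random allocation was analyzed earlier by Benadè et al. (2018).

We ask for envy-freeness alone, without a welfare guarantee, and determine the optimal number of samples in the ranges stated below. For $m=\Omega(n\log n)$, we lower the $O(m\log^2m)$ samples of Kale et al. to $\Theta(\sqrt{mn\log n})$, still online. For $m=5n$, we lower their $5n^2$ values to $\Theta(n^{7/5})$. We know of no earlier lower bound for arbitrary sampling algorithms in this model.

### 1.1 Our Model

**Fair allocation problem.** There is a set $N$ of $n$ agents and a set $M$ of $m\ge2n$ goods. Agent $i$ has utility $u_i(B)=\sum_{j\in B}u_i(j)$ for a bundle $B$. An allocation is a partition $(A_1,\dots,A_n)$ of all the goods. It is *envy-free* (EF) if $u_i(A_i)\ge u_i(A_{i'})$ for all $i,i'$.

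**Distributions of utilities.** The values $u_i(j)\sim\mathcal U_j$ are mutually independent. Each $\mathcal U_j$ has a density $f_j$ on $[0,1]$ with $\alpha\le f_j\le\beta$ everywhere, for fixed constants $0<\alpha\le1\le\beta$. The distributions may otherwise vary with $n$.

**Sampling.** A *sample* reads one value $u_i(j)$ of the algorithm's choice. An algorithm with $Q$ samples never takes more than $Q$. Unless stated otherwise, it may be randomized and adaptive, and may know every $\mathcal U_j$. It is *non-adaptive* if it chooses all its samples in advance. It is *online* if, knowing $m$, it samples and irrevocably assigns each good before the next arrives.

Logarithms are natural, and "with high probability" (w.h.p.) refers to $n\to\infty$. Hidden constants may depend on all fixed parameters. Throughout,
$$r=\lceil m/n\rceil,\qquad \ell=\frac{\log n}{\log\log n},\qquad Q^*=m\sqrt{n^{4/r}-1}.$$

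## 2 Our Contribution and Techniques

We first find the order of the number of samples, then its leading constant, and finally the cost of certainty.

### 2.1 Optimal Number of Samples

Note that $Q^*=\Theta(mn^{2/r})$ when $r=O(\log n)$, and $Q^*=\Theta(\sqrt{mn\log n})$ when $r=\Omega(\log n)$. As goods are added, $Q^*$ first falls from $\Theta(n^2)$ to $\Theta(n\log n)$ and then grows sublinearly in $m$.

**Theorem 2.1.** *Fix $\delta,\varepsilon\in(0,1)$. For large $n$, an EF allocation can be found with probability at least $1-\delta$ using $O(Q^*)$ samples,*

*(a) by a non-adaptive algorithm, if $n\mid m$ and $m\ge3n$;*

*(b) by an online algorithm, if $r\ge(2+\varepsilon)\ell$.*

*Both algorithms know only $\alpha$ and $\beta$ about the distributions.*

The goods are handed out in rounds of $n$. With $O(s)$ samples per good, each round shrinks an exponential moment of the envy by a factor of order $s$. There are about $n^2$ pairs of agents, so $s\approx n^{2/r}$ suffices. With many goods, only some rounds need samples at all.

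**Theorem 2.2.** *For every $\delta>0$ there is $c>0$ such that, for large $n$, every $m\ge2n$ and all distributions in our model, an algorithm with $cQ^*$ samples outputs an EF allocation with probability at most $\delta$.*

Thus, in the ranges of Theorem 2.1, adaptivity and knowledge of the distributions save at most a constant factor over our algorithms. The proof finds envy among the unsampled values. The main difficulty is that the algorithm may choose unequal bundle sizes and concentrate its samples on a few agents.

The constant $2$ in Theorem 2.1(b) cannot be lowered. Just above it $Q^*=n^{1+o(1)}$, while just below it almost $n^2$ samples can be necessary.

**Theorem 2.3.** *Fix $\varepsilon\in(0,1/2)$. If $r\le(2-\varepsilon)\ell$ and the fractional part of $m/n$ lies in $[\varepsilon,1-\varepsilon]$, then an algorithm with $o(n^2/r^2)$ samples outputs an EF allocation with probability $o(1)$.*

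### 2.2 The Cost of Non-identical Items

Suppose the densities are Lipschitz, and put $a_j=f_j(1)$. For a nonempty set $B$ of goods, define
$$G(B)=\Big(\prod_{j\in B}a_j\Big)^{1/|B|},\qquad R(B)=\frac1{|B|}\sum_{j\in B}a_j^{-1/2},\qquad H(B)=G(B)R(B)^2.$$
By the AM–GM inequality $H(B)\ge1$, with equality exactly when the $a_j$ in $B$ agree. If half of them are $4$ and half are $1/4$, then $H(B)=25/16$.

Call $Q_0$ the *sample threshold* if, for every fixed $\gamma\in(0,1)$, some algorithm with $(1+\gamma)Q_0$ samples outputs an EF allocation w.h.p., and every algorithm with $(1-\gamma)Q_0$ samples does so with probability $o(1)$.

**Theorem 2.4.** *Fix $L>0$ and $\varepsilon\in(0,1)$. Let the densities be known and $L$-Lipschitz, and let $r\to\infty$ with $r=o(\log n)$.*

*(a) If $n\mid m$ and $r\le(2-\varepsilon)\ell$, the sample threshold is $\frac e2H(M)\,mn^{2/r}$.*

*(b) If $r\ge(2+\varepsilon)\ell$, the sample threshold is $\frac e2\,mn^{2/r}$.*

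The quantity $G$ governs how likely a bundle is to be envied, and $R$ governs the cost of finding it a keen owner. Bundles of similar goods have $H\approx1$, so one would like to separate the goods by type. However, bundles of different types attract different highest valuations, and this must be offset by giving them different sizes. The offset has order $r/n^{2/r}$, which passes one good at $r\approx2\ell$. Below that point the goods have to be mixed, and their differences have a price. Above it the price disappears.

### 2.3 Certified Allocations

The samples *certify* an allocation if it is EF however the unsampled values are filled in from $[0,1]$.

**Theorem 2.5.** *Let $n\mid m$ and $m\ge3n$. For fixed $\delta>0$ and large $n$, an algorithm with $O(n^2+m\sqrt n)$ samples outputs a certified allocation with probability at least $1-\delta$. For some $c>0$, every algorithm with $c(n^2+m\sqrt n)$ samples does so with probability $o(1)$.*

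**Organization.** Section 3 collects the tools. Section 4 proves Theorem 2.1, Section 5 proves Theorems 2.2 and 2.3, and Sections 6 and 7 prove Theorems 2.4 and 2.5.

## 3 Preliminaries

Call $d_i(j)=1-u_i(j)$ the *loss* of $i$ on $j$, and extend it additively to bundles. The density bounds give, for $x\in[0,1]$ and $\lambda>0$,
$$\alpha x\le\Pr[d_i(j)\le x]\le\beta x,\qquad \mathbb E\,e^{-\lambda d_i(j)}\le\beta/\lambda .$$
In particular, a loss is stochastically dominated by an exponential variable of rate $\alpha$. Values and losses have mean at least $\alpha/2$ and variance at least $\alpha/12$.

**Lemma 3.1** (Chernoff; Hoeffding–Azuma). *Let $X$ be a sum of independent variables in $[0,1]$. If $\mathbb EX\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\mathbb EX\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.*

*If each of $X_1,\dots,X_k$ lies in a fixed interval of length $b$, and $X_t$ has mean at most $\mu_t$ given the past, then $\Pr[\sum_t(X_t-\mu_t)\ge x]\le e^{-2x^2/(kb^2)}$ for $x>0$.*

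We also need a standard kind of reverse bound.

**Lemma 3.2.** *Let $W=u_i(B)-\mathbb Eu_i(B)$ and $|B|=k$. For every integer $1\le h\le k$, we have $\Pr[W\ge\alpha\sqrt{hk}/80]\ge(\alpha/240)^h$.*

*Proof.* Let $V=\mathbb EW^2\ge\alpha k/12$. Then $\mathbb EW^4\le3V^2+V\le15V^2/\alpha$. Hölder's inequality gives $\mathbb EW^+=\frac12\mathbb E|W|\ge\sqrt{\alpha V/60}$. The Paley–Zygmund inequality for $W^+$ now gives $\Pr[W\ge\alpha\sqrt{k/2880}]\ge\alpha/240$. Apply this to each of $h$ parts of $B$ of size at least $k/(2h)$. ∎

### 3.1 Matchings in Random Bipartite Graphs

The next lemma is an exponential-moment version of Walkup's bound for the random assignment problem, proved by his method (Walkup 1979, 1980).

**Lemma 3.3.** *For $t$ agents, $t$ goods and $0<\theta\le\alpha t/4$,*
$$\mathbb E\min_\pi\sum_ie^{\theta d_i(\pi(i))}\le384\,t,$$
*where $\pi$ ranges over perfect matchings.*

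*Proof.* Give each of the $2t$ vertices $v$ an independent Poisson process $T_{v,1}<T_{v,2}<\cdots$ of rate $\alpha t/2$. At each of these times, $v$ picks a uniformly random vertex on the other side. Let $E_{ij}$ be the first time at which $i$ picks $j$ or $j$ picks $i$. The $E_{ij}$ are independent exponentials of rate $\alpha$, so it suffices to prove the bound with $E_{ij}$ in place of $d_i(j)$.

Let $K$ be the least $k\ge6$ for which the first $k$ picks of all vertices contain a perfect matching. If $K>k\ge6$, Hall's theorem gives two sets on opposite sides, of total size $t+1$, with no such pick between them. Let the smaller set have size $h$. Its $kh$ picks all land among $h-1$ vertices, so $h\ge2$. Put $x_h=(h-1)/t\le1/2$. There are at most $2\binom th\binom t{h-1}\le2(e/x_h)^{2h}$ choices of the two sets. Hence
$$\Pr[K>k]\le2\sum_h(e^2x_h^{k-2})^h\le2\sum_{h\ge2}2^{(5-k)h}\le4^{6-k},$$
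and $\mathbb E2^K\le64+\sum_{k\ge6}2^k4^{6-k}=192$.

Charge each edge of the matching to an endpoint that picked it. The minimum is then at most $\sum_ve^{\theta T_{v,K}}$. The times are independent of $K$, and $\mathbb Ee^{\theta T_{v,k}}\le2^k$. So the expectation is at most $2t\cdot192$. ∎

## 4 Envy-freeness from Few Samples

Split the goods, in arrival order, into $r$ rounds of $n$, padding the last round with worthless dummies. In each round every agent $i$ receives one good $\pi(i)$. For an integer $s\ge2$, put $\lambda=\alpha s/8$. We use three kinds of round.

- **Match$(s)$.** Use a fixed partition of the agents into blocks of sizes in $[s,2s)$, and give each block as many goods as it has agents. Sample all values within each block, and choose the matching that minimizes $\sum_ie^{2\lambda d_i(\pi(i))}$.
- **Sample$(s)$.** For each arriving good, sample $s$ uniformly random agents not yet served in this round, or all of them if fewer remain. Give the good to the one who values it most.
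- **Blind.** Use a uniformly random matching and take no samples.

Each round takes at most $2sn$ samples. For fixed $i\ne i'$, it adds $\Delta=d_i(\pi(i))-d_i(\pi(i'))\in[-1,1]$ to $u_i(A_{i'})-u_i(A_i)$. Different rounds are independent.

**Lemma 4.1.** *Let $C=448\beta/\alpha$. In a round without dummies, $\mathbb Ee^{\lambda\Delta}\le C/s$ holds for Match$(s)$ on any set of at least $s$ agents, and for Sample$(s)$ if $s\le\log n$.*

*Proof.* Consider Match$(s)$. The optimal matching is almost surely unique, so the agents of a block are exchangeable. Lemma 3.3 gives
$$\mathbb Ee^{2\lambda d_i(\pi(i))}\le384.\tag{1}$$
If $i'$ lies in another block, then $d_i(\pi(i'))$ is unsampled, so $\mathbb Ee^{\lambda\Delta}\le\sqrt{384}\,\beta/\lambda$.

Suppose instead that they share a block of size $t$. Let $Y=\sum_je^{-\lambda d_i(j)}$, summed over the goods of the block. With $y=t\beta/\lambda\ge1$, we have $\mathbb EY^2\le y^2+y\le2y^2$. Averaging over $i'$ and applying Cauchy–Schwarz,
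$$\mathbb Ee^{\lambda\Delta}\le\frac{\mathbb E[e^{\lambda d_i(\pi(i))}Y]}{t-1}\le\frac{\sqrt{768}\,y}{t-1}\le\frac{56\beta}\lambda=\frac Cs.$$

In Sample$(s)$, the matching $\pi$ is uniformly random by symmetry. Condition on $\pi$ and the sampled sets. Different goods remain independent, and for each good we know only which sampled agent had the least loss. The loss $d_i(\pi(i'))$ is either unconditioned or, by symmetry, conditioned on not being the least. That event has probability at least $1/2$, so the conditional mean of $e^{-\lambda d_i(\pi(i'))}$ is at most $2\beta/\lambda$.

Unless $\pi(i)$ is among the last $s-1$ goods, $d_i(\pi(i))$ is a minimum of $s$ losses, and the conditional mean of $e^{\lambda d_i(\pi(i))}$ is at most $8/7$. The exceptional case contributes at most $(s/n)e^\lambda\le n^{-7/8}\log n\le1$. Thus $\mathbb Ee^{\lambda\Delta}\le5\beta/\lambda\le C/s$. ∎

*Proof of Theorem 2.1.* Call a round *active* if it uses Match, for part (a), or Sample, for part (b). All other rounds are blind. Let $s_0=\lceil eC\rceil$ and $\lambda_0=\alpha s_0/8$.

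**Case 1: $r\ge7\lambda_0^2\log n$.** Make the first $k=\lceil\lambda_0\sqrt{6r\log n}\rceil\le r-1$ rounds active, with $s=s_0$. This takes $O(\sqrt{mn\log n})$ samples. By Lemma 4.1 and Jensen's inequality, an active round has $\mathbb E\Delta\le-1/\lambda_0$. A blind round has $\mathbb E\Delta=0$. By Lemma 3.1, $i$ envies $i'$ with probability at most $e^{-k^2/(2r\lambda_0^2)}\le n^{-3}$.

**Case 2: $r<7\lambda_0^2\log n$.** For (a), make all rounds active with $s=\lceil C(n^2/\delta)^{1/r}\rceil$. For large $n$ we have $s\le n$, because $r\ge3$. By Markov's inequality, $i$ envies $i'$ with probability at most $(C/s)^r\le\delta/n^2$.

For (b), make the first $r-1$ rounds active with $s=\lceil eCn^{2/(r-1)}\rceil$. Here $n^{2/(r-1)}\sim n^{2/r}\le(\log n)^{2/(2+\varepsilon)}$, so $s\le\log n$ and $s=o(r)$. The probability that $i$ envies $i'$ is at most
$$e^\lambda(C/s)^{r-1}\le e^{\lambda-r+1}n^{-2}=o(n^{-2}).$$
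Both algorithms take $O(mn^{2/r})$ samples.

In each case, a union bound over pairs completes the proof. ∎

## 5 Lower Bounds for Adaptive Sampling

Fix the algorithm's coins, and assume that it never repeats a sample. Given its transcript, the unsampled values are independent and have their original laws. Also, among $Q$ samples, the number with loss at most $x\le1/\beta$ is dominated by $\mathrm{Bin}(Q,\beta x)$.

The *extended transcript* additionally reveals each agent's values for her own bundle, after the output is fixed. It has at most $Q+m$ samples. A *fresh draw* of a bundle is the sum of new independent values for its goods.

**Lemma 5.1.** *Condition on the extended transcript. Let $S,T\subseteq N$ satisfy $|S||T|\ge2(Q+m)$. Suppose that for all $i\in S$ and $i'\in T$, a fresh draw of $A_{i'}$ exceeds $u_i(A_i)$ with probability at least $p>0$. Then the allocation is EF with probability at most $e^{-p|S||T|/2}$.*

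*Proof.* For at least half of the pairs in $S\times T$, no value of $i$ on $A_{i'}$ has been revealed. The envy events of these pairs depend on disjoint sets of unsampled values, and each has probability at least $p$. ∎

**Lemma 5.2.** *If $r\le\log n$, then w.h.p. every bundle of every EF allocation has at most $4r/\alpha$ goods.*

*Proof.* By Lemma 3.1, w.h.p. $\sum_iu_i(j)\ge\alpha n/4$ for every $j$. Summing $u_i(A_{i'})\le u_i(A_i)$ over $i$ gives $|A_{i'}|\alpha n/4\le m$. ∎

*Proof of Theorem 2.2.* Let $c_1\le1/64$ be a small constant, and put $s=c_1n^{2/r}$.

**Case 1: $s\ge1$.** Then $r\le\log n$. Taking $c\le c_1$, the extended transcript has at most $2ms$ samples. For $1\le k\le2r$, let $\eta_k=k/(64\beta rs)$. The number of samples with loss at most $2\eta_k$ is dominated by a binomial of mean at most $nk/16$. So w.h.p. it is at most $nk/8$ for every $k$, which we now assume.

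Let $k$ be a median bundle size, and let $T$ be the set of agents with at least $k$ goods. Then $|T|\ge n/2$ and $k\le2r$. We may assume $k\ge1$, since an empty bundle almost surely causes envy.

An agent with at most $k$ goods and utility above $k(1-\eta_k)$ owns more than $k/2$ goods of loss at most $2\eta_k$. There are at most $n/4$ such agents. Hence at least $n/4$ agents have utility at most $k(1-\eta_k)$. By counting goods, at least $n/(r+1)$ agents have at most $r$ goods. Put
$$x=\max\{\eta_k,\,1-r/k\},\qquad v=k(1-x)=\min\{k(1-\eta_k),\,r\}.$$
The set $S$ of agents with utility at most $v$ then has size at least $n/(2r)$.

A fresh draw of a bundle in $T$ exceeds $v$ if $k$ specified goods all have loss below $x$. This has probability
$$(\alpha x)^k=(\alpha x^x)^kx^v\ge(\alpha/2)^{2r}(64\beta s)^{-r}(k/r)^v\ge\Big(\frac{\alpha^2}{512\beta s}\Big)^r.$$
Here we used $v\le\min\{k,r\}$, and $y^y\ge1/2$ for $y=x$ and $y=k/r$.

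Moreover $|S||T|\ge n^2/(4r)\ge4ms$. For $r=2$ this follows from $c_1\le1/64$, and for $3\le r\le\log n$ it holds for large $n$. Lemma 5.1 bounds the probability of EF by
$$\exp\Big(-\frac1{8r}\Big(\frac{\alpha^2}{512\beta c_1}\Big)^r\Big),$$
which is at most $\delta/2$ for every $r$ once $c_1$ is small enough.

**Case 2: $s<1$.** Then $r>\rho\log n$ with $\rho=2/\log(1/c_1)$, and $Q^*=\Theta(n\sqrt{r\log n})$. Let $q=c_2\sqrt{r\log n}$, where the constant $c_2$ is small enough that $q\le\alpha r/20$. It suffices to treat algorithms with $nq/2$ samples. Condition on the ordinary transcript. Call an agent *light* if at most $q$ of her values were sampled. At least $n/2$ agents are light.

Suppose a light agent has fewer than $\alpha r/10$ goods. The largest bundle has at least $r$ goods, and at least $r/2$ of her values on it are unsampled. By Lemma 3.1, she w.h.p. values it above $\alpha r/8$ and envies its owner.

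Otherwise, let $\mu(B)$ be the sum of the means of the goods in $B$, and let $i$ minimize $\mu(A_i)$ among light agents. Then $\mu(A_i)\le2r$, so $|A_i|\le4r/\alpha$. For each light $i'$, let $W_{i'}$ be the centered sum of the unsampled values of $i$ on $A_{i'}$. These sums are independent, each has at least $\alpha r/20$ terms, and
$$u_i(A_{i'})-u_i(A_i)\ge W_{i'}-W_i-q.$$
By Chebyshev's inequality, $W_i\le q$ w.h.p. Apply Lemma 3.2 with $h=\lfloor b\log n\rfloor$, where $b=\min\{\alpha\rho/20,\ 1/(2\log(240/\alpha))\}$. For small $c_2$, it gives $\Pr[W_{i'}>2q]\ge n^{-1/2}$. So w.h.p. this happens for some light $i'\ne i$, and $i$ envies $i'$. ∎

*Proof of Theorem 2.3.* We exploit unequal bundle sizes, as the non-existence proof of Manurangsi and Suksompong (2020) does. For $r\le(2-\varepsilon)\ell$, a fresh draw of at least $r$ goods exceeds $r-1$ with probability at least
$$(\alpha/r)^r\ge n^{-2+\varepsilon-o(1)}.\tag{2}$$
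Let $S$ be the set of agents with fewer than $r$ goods, and let $T=N\setminus S$. Since $m\le(r-\varepsilon)n$, we have $|S|\ge\varepsilon n/r$. By Lemma 5.2, we may assume that no bundle has more than $4r/\alpha$ goods. Since $m\ge(r-1+\varepsilon)n$, this gives $|T|\ge\alpha\varepsilon n/(4r)$. Lemma 5.1 bounds the probability of EF by $\exp(-n^{\varepsilon-o(1)})$. ∎

## 6 Sharp Thresholds for Small Number of Goods

Assume the hypotheses of Theorem 2.4, and define
$$z=n^{2/r},\qquad w=r/z,\qquad D(B)=\frac w{eG(B)}.$$
Then $z\to\infty$ and $z=n^{o(1)}$. We have $w\to0$ in part (a) and $w\to\infty$ in part (b). The first lemma shows that $D(B)$ is the loss at which the probability of envy crosses $n^{-2}$.

**Lemma 6.1.** *Uniformly over sets $B$ of $r+O(w)$ goods and over $x=\Theta(1)$,*
$$\Pr[d_i(B)<xD(B)]=n^{-2}(x+o(1))^r.$$
*The upper bound persists if each loss is separately conditioned to exceed a threshold that is $O(1/z)$.*

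*Proof.* Let $k=|B|$ and $y=xD(B)$. Each $\log f_j$ is $(L/\alpha)$-Lipschitz. On the region of $[0,1]^k$ with coordinate sum below $y$, the joint density of the losses is therefore $G(B)^ke^{O(y)}=G(B)^ke^{o(r)}$.

The volume of this region is at most $y^k/k!\le(ey/k)^k$. For a lower bound, split the coordinates into parts with sizes in $[b,2b)$, where $b=\lfloor\sqrt{\min\{z,k\}}\rfloor\to\infty$. Require each part, of size $b'$ say, to have sum below $b'y/k$, which is less than $1$. By Stirling's formula, this set has volume $\prod(b'y/k)^{b'}/b'!=(ey/k)^ke^{-o(r)}$.

The probability is thus $(eG(B)y/k)^ke^{o(r)}$. Replacing $k$ by $r$ changes it by a factor $e^{O(w\log z)}=e^{o(r)}$, and $(eG(B)y/r)^r=x^rn^{-2}$. Finally, the conditioning raises each density by a factor of at most $1+O(1/z)$. ∎

### 6.1 Necessity

**Lemma 6.2.** *Fix $K\ge1$ and $\xi>0$. For an algorithm with $Q=O(mz)$ samples, the extended transcript w.h.p. has the following property. Whenever $I\subseteq N$ and numbers $D_i\in[w/K,Kw]$ satisfy $r/2\le|A_i|\le2r$ and $d_i(A_i)\le D_i$ for all $i\in I$,*
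$$Q\ge\sum_{i\in I}\frac{(|A_i|R(A_i))^2}{2D_i}-\xi mz.$$

*Proof.* For $\theta=\Theta(1/z)$, give the sample $(i,j)$ the reward $(\theta a_j^{-1/2}-d_i(j))^+$. Given the past, this reward has mean $(1+O(1/z))\theta^2/2$, *whichever good is sampled*. Its second moment is $O(z^{-3})$.

Let $q_i$ count the samples of agent $i$. Let $Z_i(\theta)$ be the sum of their rewards minus the conditional means. Martingale increments are orthogonal, so $\sum_i\mathbb EZ_i(\theta)^2=O(m/z^2)$. By Cauchy–Schwarz,
$$\mathbb E\sum_i|Z_i(\theta)|=O(\sqrt{mn}/z)=o(m/z).\tag{3}$$

Write $P_i=|A_i|R(A_i)$. The goods of an agent $i\in I$ earn her a reward of at least $\theta P_i-D_i$. Hence
$$(1+o(1))\,q_i\ge\frac{2P_i}\theta-\frac{2D_i}{\theta^2}-\frac{2|Z_i(\theta)|}{\theta^2}.$$
Let $\theta_i=2D_i/P_i=\Theta(1/z)$. For $\theta\in[\theta_i,(1+\zeta)\theta_i]$, the first two terms on the right total at least $(1-\zeta^2)P_i^2/(2D_i)$.

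For fixed $\zeta>0$, a deterministic grid of $O(1)$ values contains such a $\theta$ for every possible $\theta_i$. By (3) and Markov's inequality, the last term, summed over all agents and grid values, is w.h.p. $o(mz)$. Now sum over $I$, use $\sum_iq_i\le Q+m$ and $\sum_IP_i^2/D_i=O(mz)$, and take $\zeta$ small. ∎

*Proof of the lower bounds in Theorem 2.4.* Let $Q_0$ be the claimed threshold, and let $Q\le(1-\gamma)Q_0$. Call $(S,T)$ a *conflict* if $|S|,|T|\ge n/r^3$ and the fresh-draw condition of Lemma 5.1 holds with $p=n^{-2}(1+\gamma/2)^r$. Since $Q+m=n^{1+o(1)}$ and $r\to\infty$, a transcript with a conflict yields an EF allocation with probability $o(1)$.

By Lemmas 5.2 and 6.2, we need only consider transcripts with no bundle larger than $4r/\alpha$ that satisfy Lemma 6.2, for a large $K$ and a small $\xi$. Suppose such a transcript has no conflict. In both parts we show that
$$Q\ge(1-o(1))\frac{Q_0}{1+\gamma}-\xi mz.\tag{4}$$
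For small $\xi$, this contradicts $Q\le(1-\gamma)Q_0$.

**Part (a).** The numbers $|A_i|-r$ sum to zero and have absolute value at most $4r/\alpha$. If at least $n/r$ of them were nonzero, each sign would occur at least $\alpha n/(8r^2)$ times, and (2) would give a conflict. So the set $I_0$ of agents with exactly $r$ goods has size $(1-o(1))n$ and holds all but $o(m)$ goods.

The averages of $\log G(A_i)$ and $R(A_i)$ over $I_0$ are therefore $\log G(M)+o(1)$ and $R(M)+o(1)$. Since $G\le\beta$, a set $T\subseteq I_0$ of $\Omega(n)$ agents has $G(A_i)\ge G(M)/(1+\gamma/4)$.

Let $S$ be the set of agents in $I_0$ with $d_i(A_i)>(1+\gamma)D(M)$. We have $(1+\gamma)/(1+\gamma/4)>1+\gamma/2$. By Lemma 6.1, $(S,T)$ would thus be a conflict unless $|S|<n/r^3$. Apply Lemma 6.2 to $I_0\setminus S$, with $D_i=(1+\gamma)D(M)$. By convexity of the square, the sum in that lemma is at least
$$(1-o(1))\frac{nr^2R(M)^2}{2(1+\gamma)D(M)}=(1-o(1))\frac{Q_0}{1+\gamma}.$$
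This proves (4).

**Part (b).** At least $n/(r+1)$ agents have at most $r$ goods. Since $m>(r-1)n$, at least $\alpha n/(4r)$ agents have at least $r-1$ goods. For $k=r+O(w)$, Lemma 6.1 shows that a fresh draw of $k$ or more goods exceeds $k-w/\alpha$ with probability at least $n^{-2}(e-o(1))^r$. Use this with $k=\lceil r+w/\alpha\rceil$ and with $k=r-1$. As there is no conflict, all but $2n/r^3$ agents have between $r-1-w/\alpha$ and $r+w/\alpha$ goods.

Divide these agents into $O(r)$ classes, so that within a class the bundle sizes are equal and the values $G(A_i)$ agree up to a factor $1+\gamma/4$. Put $D_i=(1+\gamma)D(A_i)$. Within a class, let $S$ be the set of agents with $d_i(A_i)>D_i$. By Lemma 6.1, $(S,S)$ would be a conflict unless $|S|<n/r^3$.

So Lemma 6.2 applies to all but $o(n)$ agents. Each of them contributes $(1-o(1))\frac e2H(A_i)rz/(1+\gamma)$ to the sum. Since $H(A_i)\ge1$, this proves (4). ∎

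### 6.2 Sufficiency

Fix $\xi\in(0,1/8)$. The following procedure divides a set $B$ of $kn'$ goods among a team of $n'=\Theta(n)$ agents, where $k=r+O(w)$. Write $D=D(B)$.

**Search.** Sort $B$ by increasing $a_j$ and cut it into $k$ rounds of $n'$ goods. Let $b_t$ be the least $a_j$ in round $t$, and set
$$\tau_t=\frac{2(1-4\xi)D}{kR(B)\sqrt{b_t}}=\Theta(1/z).$$
Set aside a fixed *pool* of $\lceil\sqrt n\rceil$ team members. Round $t$ has two steps.

1. Each member outside the pool, in turn, samples the round's remaining goods in order. She takes the first one whose loss is at most her threshold. The threshold is $\tau_t$ if her total loss so far is at most $(1-3\xi)D$, and $\xi\tau_t/2$ otherwise. If she finds no such good, the procedure fails.
2. The pool divides the remaining goods by Match$(\lceil\sqrt n\rceil)$.

**Lemma 6.3.** *W.h.p. Search does not fail, and:*

1. *it takes at most $(1+O(\xi))\frac e2H(B)|B|z$ samples;*
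2. *every member $i$ has $d_i(A_i)\le(1-\xi)D$;*
3. *no pool agent envies another;*
4. *$d_i(A_{i'})\ge(1-o(1))D$ for every member $i'$ and every $i\in N\setminus\{i'\}$, unless both are in the pool.*

*Proof.* At least $\sqrt n$ goods are available in each scan, so a scan fails with probability at most $\exp(-n^{1/2-o(1)})$. The $a_j$ of round $t$ lie in $[b_t,b_{t+1}]$, where $b_{k+1}=\beta$. By telescoping, $\sum_tb_t^{-1/2}=kR(B)+O(1)$, and every bundle has $G(A_i)\sim G(B)$. In particular, $\sum_t\tau_t\sim2(1-4\xi)D$.

(1) Each step of a scan with threshold $\tau_t$ succeeds with probability at least $(1-o(1))b_t\tau_t$. The total length of these scans is thus dominated by a sum of independent geometric variables, with variance $O(mz^2)$ and mean
$$(1+o(1))\,n'\sum_t\frac1{b_t\tau_t}=\frac{1+o(1)}{1-4\xi}\cdot\frac e2H(B)|B|z.$$
By Chebyshev's inequality, this sum is w.h.p. within $o(mz)$ of its mean.

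A loss accepted in round $t$ lies in $[0,\tau_t]$ and has conditional mean at most $(1+o(1))\tau_t/2$. By Lemma 3.1, a given agent ever lowers her threshold with probability $e^{-\Omega(r)}$. The lowered scans therefore take $o(mz)$ samples in expectation, and hence w.h.p. The pool takes $O(m)$ samples.

(2) An agent outside the pool has loss at most $(1-3\xi)D+\max_t\tau_t+\frac\xi2\sum_t\tau_t\le(1-\xi)D$. The goods left to the pool are independent of the pool's values. By (1) of Section 4, w.h.p. every loss assigned in the pool is at most $n^{-1/4}$, and $kn^{-1/4}=o(D)$.

(3) Given the goods left to the pool, its rounds are independent. By Lemma 4.1, one pool agent envies another with probability at most $(C/\sqrt n)^k=o(n^{-2})$.

(4) Condition on all acceptances and rejections, the accepted losses, and the pool's samples. This fixes the allocation. The losses of $i$ on $A_{i'}$ remain independent, and each is either unsampled or conditioned to exceed a threshold that is $O(1/z)$. For any fixed $x\in(0,1)$, Lemma 6.1 gives $\Pr[d_i(A_{i'})<xD]=o(n^{-2})$. Take a union bound over pairs. ∎

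*Proof of the upper bounds in Theorem 2.4.* If Search fails or the budget runs out, the algorithm outputs an arbitrary allocation.

**Part (a).** Run Search with team $N$ and $B=M$. All bundles have $r$ goods, so Lemma 6.3 gives envy-freeness w.h.p. The budget suffices when $\xi$ is small.

**Part (b).** Fix a large integer $J$, and form $J$ teams of sizes $n_g=n/J+O(1)$. Sort $M$ by $a_j$ and cut it into consecutive parts $M_g$ of sizes $n_gm/n+O(1)$. Define $v$ and $k_g$ by
$$\sum_gn_g\big(v+D(M_g)\big)=m,\qquad k_g=\lfloor v+D(M_g)\rfloor=r+O(w).$$
Now cut the sorted goods again, into consecutive parts $B_g$ of $n_gk_g$ goods. Fewer than $n$ goods remain. The sets $B_g$ and $M_g$ differ in $O(nw)=o(m)$ goods, and $w\to\infty$. Hence
$$k_g-D(B_g)=v+o(w).$$

Team $g$ runs Search on $B_g$. The remaining goods go to agents outside the pools, at most two each. By Lemma 6.3, w.h.p. every agent values her own bundle at least $v+\xi w/(e\beta)-o(w)$. She does not envy anyone with whom she shares a pool, and she values every other bundle at most $v+o(w)$. So the allocation is EF.

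It remains to count samples. If $\sigma_g$ is the difference between the largest and smallest $a_j$ in $B_g$, then $H(B_g)\le1+\sigma_g/\alpha$. Sorting ensures $\sum_g\sigma_g\le\beta$, and $|B_g|\le2m/J$. Thus $\sum_gH(B_g)|B_g|\le(1+2\beta/(\alpha J))m$. The budget suffices for large $J$ and small $\xi$. ∎

## 7 Certifying Envy-freeness

*Proof of Theorem 2.5.* **Upper bound.** Run Match$(s)$ in every round, with $s=\lceil\max\{\sqrt n,n/r\}\rceil$. This takes $O(n^2+m\sqrt n)$ samples. The result fails to be EF with probability at most $n^2(C/s)^r$. This is $o(1)$, using $s\ge n/4$ for $r\in\{3,4\}$ and $s\ge\sqrt n$ for $r\ge5$.

Pairs within a block are already fully sampled. For each other pair $(i,i')$, sample the values of $i$ on $A_{i'}$ until their losses total at least $d_i(A_i)$, or the bundle is exhausted. The bundles have equal sizes, so an EF allocation is now certified.

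Each new loss has mean at least $\alpha/2$, and the losses sampled for a pair total at most $d_i(A_i)+1$. By (1) and Jensen's inequality, $\mathbb Ed_i(A_i)=O(r/s)$. By optional stopping, a pair takes $O(1+r/s)$ samples in expectation, which gives $O(n^2+m\sqrt n)$ in all. Stop at $2/\delta$ times this bound and apply Markov's inequality.

**Lower bound.** Almost surely, all values lie in $(0,1)$, so a certified allocation has no empty bundle. If $i\ne i'$ and $|A_i|\le|A_{i'}|$, some value of $i$ on $A_{i'}$ must be sampled, since otherwise all of them could be $1$. Hence $Q\ge\binom n2$.

Next, fill in each unsampled value with $0$ on the agent's own bundle and with $1$ elsewhere. Let $v_i$ be the resulting utility of agent $i$, and let $q_i$ count her samples. Her envy constraints sum to $(n-1)v_i\ge m-|A_i|-q_i$. Summing over $i$,
$$m-\sum_iv_i\le\frac Q{n-1}.$$
Suppose $Q\le m\sqrt n/(5\sqrt\beta)$. Then the right side is at most $2m/(5\sqrt{\beta n})$. Put $\eta=5/(4\sqrt{\beta n})$, so that $Q\beta\eta\le m/4$. W.h.p. at most $m/2$ samples have loss at most $\eta$. The left side is then at least $\eta m/2=5m/(8\sqrt{\beta n})$, a contradiction. ∎

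## 8 Discussion and Future Work

In the ranges of Theorem 2.1, one formula gives the optimal order of the number of samples for all distributions in our model. Differences between the items affect only its constant, and Theorem 2.4 locates a point at which that effect disappears.

The leading constant remains open for bounded $r$, for $r=(2+o(1))\ell$, and for $r=\Omega(\log n)$. It is also open when the algorithm does not know the numbers $a_j$. For $m=2n$, and in the range of Theorem 2.3, we prove lower bounds only. Finally, all our lower bounds concern single values, and it would be interesting to know how much bundle queries can save.
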